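\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\con}{\mathsf c}
\newcommand{\weak}{\mathsf w}
\newcommand{\rr}{\mathsf r}
\newcommand{\nC}{\mathsf C}
\newcommand{\nD}{\mathsf D}
\newcommand{\nE}{\mathsf E}
\newcommand{\nI}{\mathsf I}
\newcommand{\nS}{\mathsf S}
\newcommand{\tr}[1]{\llbracket #1\rrbracket}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\red}{\rightsquigarrow}
\newcommand{\nil}{\varnothing}
\newcommand{\bind}{\triangleright}
\newcommand{\Let}[3]{\mathbf{let}\ #1=#2\ \mathbf{in}\ #3}

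\title{On the exact Herbrand content of\\ oriented cut-elimination in LK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To every LK-proof of an existential formula, with atomic axioms and arbitrary
cut formul\ae, we assign an acyclic recursion scheme of polynomial size. It
generates exactly the Herbrand sets obtained when the quantified cuts are
eliminated by \emph{oriented} reduction, in which each cut chooses freely which
premise to treat first and then keeps to its choice. For prenex
$\Pi_n/\Sigma_n$ cuts, $n\ge2$, whose quantifier blocks are introduced by
single inferences, we give a second scheme, which covers the reductions that
treat the weak side first. It has order $n-1$ and its language is bounded by a
tower of exponentials of height $n$; the previous bounds were $n$ and $n+2$.
The height cannot be lowered and, for schemes of polynomial size, neither can
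the order.
\end{abstract}

%%=========================
\section{Introduction}\label{sec:intro}
%%=========================
A cut-free proof of an existential formula $\exists\vec vF$ displays a finite
set $H$ of tuples of terms, its \emph{Herbrand set}, for which
$\bigvee_{\vec t\in H}F(\vec t)$ is a tautology. The same is true of a
\emph{normal} proof, by which we mean one whose cuts are all quantifier-free.
A proof with quantified cuts determines no single Herbrand set. Classical
cut-elimination is not confluent, and one proof can give rise to
non-elementarily many such sets~\cite{BH11}.

Proof grammars describe these witnesses without carrying out the reductions.
They originate with Hetzl~\cite{Het12}. For restricted classes of proofs with
$\Pi_1$- or $\Pi_2$-cuts they capture the outcome of non-erasing
reduction~\cite{HS13,AHLconf}. Afshari, Hetzl and Leigh~\cite{AHL16} assign a
grammar of order~2 to any proof with prenex $\Pi_2/\Sigma_2$ cuts. Its language
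yields a valid disjunction and contains every Herbrand set reached by reducing
the weak (existential) side of each cut before the strong side. In~\cite{AHL20}
they extend this to prenex $\Pi_n/\Sigma_n$ cuts by a recursion scheme of order
$n$ whose language has at most $2_{n+2}^{4|\pi|^3}$ elements. Here $|\pi|$ is
the number of inferences, $2_0^x=x$ and $2_{j+1}^x=2^{2_j^x}$. Afshari, Enqvist
and Leigh~\cite{AEL} remove the prenex restriction and relax the strategy,
working with multicut elimination. Enqvist-Pyk~\cite{Enq26} recasts such
schemes as a functional interpretation in the style of~\cite{GK05}. Related
formalisms with their own notions of reduction are proof forests~\cite{Hei10},
Herbrand nets~\cite{McK13} and expansion trees with cut~\cite{AHW}.

The present paper addresses two questions left by this work. The first is
whether a scheme can describe the results of cut-elimination \emph{exactly},
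for arbitrary cuts and with no preferred side. To our knowledge the existing
schemes for general cuts are known only to bound them from above. The second is
what order and what language size are really needed for $\Pi_n/\Sigma_n$ cuts.

We call a reduction \emph{oriented} if each quantified cut selects one of its
premises, and moves into the other only when the selected premise introduces
the cut formula. The selection is arbitrary, may be delayed, and is made afresh
for the cuts on subformul\ae. Subject to this rule, cuts may pass over other
cuts of any complexity. The discipline comes from the coloured calculus of
Danos, Joinet and Schellinx~\cite{DJS97} and, with free choice of direction,
from Urban and Bierman~\cite{UB01}. Reducing the weak side first is a special
case, and so is reducing the strong side first.

Each tree generated by our first scheme $\G$ lists a set of tuples. We write
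$\HH(\G)$ for the family of these sets and $L(\G)$ for their union.

\begin{theorem}\label{thm:exact}
Let $\pi$ be an LK-proof, with atomic axioms and arbitrary cut formul\ae, of
$\exists\vec v_1\cdots\exists\vec v_rF$ where $F$ is quantifier-free. Let $d$
bound the depth of the formul\ae\ in $\pi$. There is an acyclic scheme
$\G_\pi$, of order at most $2d+2$ and of size polynomial in that of $\pi$, with
the following properties.
\begin{enumerate}
\item $H\in\HH(\G_\pi)$ if and only if $H$ is the Herbrand set of a normal
proof obtained from $\pi$ by oriented reduction of quantified cuts. In
particular, $\bigvee_{\vec t\in H}F(\vec t)$ is valid for every
$H\in\HH(\G_\pi)$.
\item If quantifier-free cuts may be reduced as well, at any time and without
restriction, then $L(\G_\pi)$ is still the union of the Herbrand sets of all
normal proofs obtained. In particular, it covers all cut-free proofs obtained.
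\end{enumerate}
\end{theorem}

Call a proof of $\exists\vec vF$ \emph{$n$-alternating} if its cut formul\ae\
are prenex $\Pi_n$ or $\Sigma_n$ and each quantifier inference introduces a
maximal block of like quantifiers. The condition on blocks can always be
arranged without adding inferences (Remark~\ref{rem:blocks}). The schemes in
the next theorem may bind tuples of terms by value.

\begin{theorem}\label{thm:optimal}
Let $n\ge2$. For every $n$-alternating proof $\pi$ of $\exists\vec vF$, with
$F$ quantifier-free, there is an acyclic scheme $\G'_\pi$ of order at most
$n-1$ and of size polynomial in that of $\pi$ such that
\begin{enumerate}
\item $\bigvee_{\vec t\in L(\G'_\pi)}F(\vec t)$ is valid;
\item $|L(\G'_\pi)|\le 2_n^{2|\pi|}$;
\item $L(\G'_\pi)$ contains the Herbrand set of every normal proof obtained
from $\pi$ by reducing the weak side of each quantified cut first, with no
restriction on quantifier-free cuts.
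\end{enumerate}
Conversely, for fixed $n$ there are $n$-alternating proofs of formul\ae\
$\exists\vec vF_k$, with $O(k)$ inferences and of size polynomial in $k$, such
that whenever $\bigvee_{\vec t\in H}F_k(\vec t)$ is valid, $|H|\ge2_n^k$ and
every acyclic scheme of order at most $n-2$ with language $H$ has size
$\Omega(2^k)$.
\end{theorem}

Compared with~\cite{AHL20} this saves one order and two exponentials. For
$n=2$ it gives a grammar of order~1 with a doubly exponential language.

The main theorem of~\cite{AHL16} has a second part, for $\Pi_2/\Sigma_2$ cuts,
which admits certain sequences in which a cut moves into both premises in turn.
That class of sequences is incomparable with the oriented ones, and we do not
treat it. Nor do we claim that every multicut reduction of~\cite{AEL} is
oriented.

Both constructions start from continuation-passing translations, whose use for
the two deterministic readings of a classical cut is well
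known~\cite{DJS97,CH00}. Our way of lowering the order adapts an idea of Asada,
Katsura and Kobayashi~\cite{AK20,AKK22}. The lower bound uses a variant of the
examples of Statman~\cite{Sta79}, Zhang~\cite{Zha91} and Buss~\cite{Bus12}.
That \emph{some} Herbrand disjunction is bounded by a tower of height $n+O(1)$
is known from particular elimination procedures; see~\cite{Bus15}.

%%=========================
\section{The system LK}\label{sec:LK}
%%=========================
Formul\ae\ are in negation normal form and $\bar A$ is the dual of $A$. A
quantifier binds a non-empty block of variables, and we distinguish
$\exists u\exists vA$ (two blocks) from $\exists uv\,A$ (one block). A formula,
or a cut on it, is \emph{quantified} if the formula contains a quantifier.
Quantifier-free formul\ae\ have \emph{depth} $0$. The depth of any other
formula is one more than the largest depth of an immediate subformula.

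A sequent is a finite set of formul\ae\ $a:A$ with distinct labels $a$. The
rules are given in Figure~\ref{fig:LK}; the premises of a binary rule have
disjoint labels. With blocks of length one this is the calculus
of~\cite{AHL16}, with labels in place of the permutation rule. We identify
proofs up to renaming of labels and eigenvariables. Proofs are \emph{regular}:
eigenvariables are distinct, and each occurs, in formul\ae\ or witnesses, only
above its own inference. The number $|\pi|$ counts inferences including axioms,
whereas the \emph{size} of $\pi$ counts symbols. A proof \emph{introduces}
$a:A$ if it ends in a logical rule ($\lor$, $\land$, $\forall$ or $\exists$)
with principal formula $a:A$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\begin{gather*}
A,\bar A\quad(A\text{ atomic})\qquad
\frac{b:B,\ b':B',\ \Gamma}{a:B\lor B',\ \Gamma}\,{\lor}\qquad
\frac{b:B,\ \Gamma\qquad b':B',\ \Delta}{a:B\land B',\ \Gamma,\Delta}\,{\land}
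\\[1ex]
\frac{b:B(\vec v/\vec\alpha),\ \Gamma}{a:\forall\vec vB,\ \Gamma}\,\forall_{\vec\alpha}\qquad
\frac{b:B(\vec v/\vec t),\ \Gamma}{a:\exists\vec vB,\ \Gamma}\,\exists_{\vec t}\qquad
\frac{a:A,\ \Gamma\qquad b:\bar A,\ \Delta}{\Gamma,\Delta}\,\cut
\\[1ex]
\frac{\Gamma}{a:A,\ \Gamma}\,\weak\qquad
\frac{b:A,\ b':A,\ \Gamma}{a:A,\ \Gamma}\,\con
\end{gather*}
\end{minipage}}
\caption{The rules of LK.}\label{fig:LK}
\end{figure}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\begin{align*}
&\text{Axiom:}&\cut(\pi,\text{axiom})&\red\pi\\[.5ex]
&\text{Key steps:}&\cut({\land}(\pi_0,\pi_1),{\lor}(\pi_2))&\red\cut(\pi_0,\cut(\pi_1,\pi_2))\\
&&\cut(\exists_{\vec t}(\pi_0),\forall_{\vec\alpha}(\pi_1))&\red\cut(\pi_0,\pi_1[\vec\alpha:=\vec t])\\[.5ex]
&\text{Moves:}&\cut(\weak(\pi_0),\rho)&\red\weak^*(\pi_0)\\
&&\cut(\con(\pi_0),\rho)&\red\con^*(\cut(\cut(\pi_0,\rho),\rho^*))\\
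&&\cut(\rr(\pi_0),\rho)&\red\rr(\cut(\pi_0,\rho))\\
&&\cut(\rr(\pi_0,\pi_1),\rho)&\red\rr(\cut(\pi_0,\rho),\pi_1)
\end{align*}
\end{minipage}}
\caption{The reductions. The displayed logical, $\weak$ and $\con$ inferences
on the left have the cut formula as principal formula. The rule $\rr$ is any
inference that does not, possibly a cut. The last move has a mirror image, used
when the cut formula comes from $\pi_1$. The proof $\rho^*$ is a renamed copy
of $\rho$.}\label{fig:red}
\end{figure}

Figure~\ref{fig:red} lists the reductions of~\cite{AHL16} in linear notation.
They apply to any sub-proof, and the premises of a cut are unordered. In the
last four we say that the cut \emph{moves into} the premise written first.

A quantified cut is either \emph{unoriented}, as all cuts are initially, or
\emph{oriented}, in which case one premise is marked as \emph{leading}. An
oriented cut is \emph{open towards} its leading premise. It is also open
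towards the other premise if the leading one introduces the cut formula. The
\emph{oriented steps} are the following.
\begin{enumerate}
\item[(O1)] An unoriented quantified cut is given a leading premise.
\item[(O2)] An oriented cut moves into a premise towards which it is open. The
resulting copies of the cut inherit its orientation.
\item[(O3)] A key step is applied to an oriented cut. The new cuts are
unoriented.
\end{enumerate}
A \emph{propositional step} is any reduction of a quantifier-free cut. In each
step all other cuts, and their copies, keep their status.

For prenex cut formul\ae, an oriented reduction is \emph{weak-first} if (O1)
always selects the premise whose cut formula begins with $\exists$. A premise
of a quantified cut either admits a move or introduces the cut formula. Hence
any sequence that enters the strong side only when no move into the weak side
is available is weak-first, once steps (O1) are inserted.

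Fix $E=\exists\vec v_1\cdots\exists\vec v_rF$ with $F$ quantifier-free and
$r\ge1$. A \emph{partial instance} of $E$ results from instantiating the first
$i$ blocks, $0\le i<r$, by a tuple $\vec s$, and is annotated with that tuple.
An \emph{$E$-proof} is a proof whose end-sequent consists of partial instances
and quantifier-free formul\ae. Its free variables other than eigenvariables are
treated as constants. If an $E$-proof does not end in a quantified cut, its
immediate sub-proofs are $E$-proofs with the evident annotations.

The Herbrand set $H(\pi)$ of a normal $E$-proof is the union of the Herbrand
sets of its immediate sub-proofs, with one addition: if the last inference is
$\exists_{\vec t}$, instantiates the last block, and has a principal formula
annotated by $\vec s$, then the tuple $\vec s\vec t$ is added. By induction on
$\pi$, the quantifier-free formul\ae\ of the end-sequent and the $F(\vec t)$
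with $\vec t\in H(\pi)$ together form a tautological disjunction.

%%=========================
\section{Proof grammars}\label{sec:grammars}
%%=========================
In the grammar, the label of a formula stands for whatever will be cut against
that formula. A logical inference hands its premises over to the label of its
principal formula. A cut runs one of its premises and starts the other each
time the first introduces the cut formula. The choice of the premise to run
first is the only non-determinism.

\subsection{Terms and types}
Types are built by $\to$ from $\iota$ (first-order terms) and $o$ (outputs).
These two have order $0$, and
$\mathrm{ord}(\sigma\to\tau)=\max(\mathrm{ord}(\sigma)+1,\mathrm{ord}(\tau))$.
We write $\iota^m\to\tau$ for $\iota\to\dots\to\iota\to\tau$ with $m$ arguments.
Terms are simply typed $\lambda$-terms over typed non-terminals, the function
symbols of the signature, and the following formers of type $o$:
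\[
\nil,\qquad \tup{t_1,\dots,t_m},\qquad u\sqcup u',\qquad u\mid u'
\qquad\qquad(m\ge0,\ t_i:\iota,\ u,u':o).
\]
The first three are terminals and the last is non-deterministic choice.
Function symbols and formers are always fully applied.

A \emph{scheme} consists of finitely many non-terminals, among them a start
symbol $\nS:o$, each with one rule $\mathsf N\vec x\to u$, where $u:o$ has its
free variables among $\vec x$. It is \emph{acyclic} if no non-terminal depends
on itself. Its \emph{order} is the largest order of the type of a non-terminal
or of a subterm of a rule. Its \emph{size} is the number of symbols in its
rules.

A label of $A$ will be a variable of type $\tau_A$. Put $\tau_A^*=\tau_A\to o$.
For quantifier-free $A$ let $\tau_A=o$. For quantified formul\ae, with $\vec v$
of length $m$, let
\begin{align*}
\tau_{\exists\vec vB}&=\iota^m\to\tau_B^*\to o,&
\tau_{\forall\vec vB}&=(\iota^m\to\tau_B^*)\to o,\\
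\tau_{B\land B'}&=\tau_B^*\to\tau_{B'}^*\to o,&
\tau_{B\lor B'}&=(\tau_B\to\tau_{B'}\to o)\to o.
\end{align*}
By induction, $\mathrm{ord}(\tau_A)$ is at most twice the depth of $A$.

\subsection{Production rules}
For each subformula $A$ of a cut formula or its dual there is a non-terminal
$\nC_A:\tau_A^*\to\tau_{\bar A}^*\to o$. For quantified $A$ there are two more,
$\nD_A$ and $\nI_A$. Formul\ae\ that differ only in their terms share their
non-terminals. In the rules below, $\vec p$ and $\vec q$ list variables for the
arguments of $\tau_A$ and $\tau_{\bar A}$ respectively.
\begin{align*}
\nC_A\,x\,y&\to x\nil\sqcup y\nil&&\text{($A$ quantifier-free)}\\
\nC_A\,x\,y&\to\nD_A\,x\,y\mid\nD_{\bar A}\,y\,x&&\text{($A$ quantified)}\\
\nD_A\,x\,y&\to x\,(\lambda\vec p.\,y\,(\lambda\vec q.\,\nI_A\,\vec p\,\vec q))\\
\nI_{\exists\vec vB}\,\vec\alpha\,x\,q&\to\nC_B\,x\,(q\vec\alpha)\\
\nI_{B\land B'}\,x\,y\,q&\to\nC_B\,x\,(\lambda b.\,\nC_{B'}\,y\,(\lambda b'.\,q\,b\,b'))\\
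\nI_A\,\vec p\,\vec q&\to\nI_{\bar A}\,\vec q\,\vec p&&\text{($A$ universal or a disjunction)}
\end{align*}
The end formula contributes non-terminals $\nE_0,\dots,\nE_{r-1}$. In the rule
for $\nE_i$, the variables $\vec\beta$ correspond to the first $i$ blocks and
$\vec\alpha$ to the next:
\[
\nE_i\,\vec\beta\,\vec\alpha\,x\to x\,(\nE_{i+1}\,\vec\beta\,\vec\alpha)\quad(i<r-1),
\qquad
\nE_{r-1}\,\vec\beta\,\vec\alpha\,x\to\tup{\vec\beta\vec\alpha}\sqcup x\nil.
\]

Figure~\ref{fig:terms} assigns a term $\tr\pi:o$ to each proof. Its free
variables are first-order variables and labels of \emph{quantified} formul\ae\
of the end-sequent. For an $E$-proof, $\tr\pi^E$ results from $\tr\pi$ by
substituting $\nE_i\vec s$ for the label of each partial instance whose first
$i$ blocks are instantiated by $\vec s$. For a proof $\pi$ of $E$, the scheme
$\G_\pi$ consists of the rules above and $\nS\to\tr\pi^E$. It is acyclic, has
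polynomial size, and has order at most $2d+2$.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|ll|}
\hline
Last inference of $\pi$&$\tr\pi$\\\hline
axiom&$\nil$\\
$\weak$, or $\lor$ with quantifier-free principal formula&$\tr{\pi_0}$\\
$\land$ with quantifier-free principal formula&$\tr{\pi_0}\sqcup\tr{\pi_1}$\\
$\con$&$\tr{\pi_0}[b:=a,\,b':=a]$\\
$\exists_{\vec t}$&$a\,\vec t\,(\lambda b.\tr{\pi_0})$\\
$\forall_{\vec\alpha}$&$a\,(\lambda\vec\alpha\,b.\tr{\pi_0})$\\
any other $\land$&$a\,(\lambda b.\tr{\pi_0})\,(\lambda b'.\tr{\pi_1})$\\
any other $\lor$&$a\,(\lambda b\,b'.\tr{\pi_0})$\\
quantifier-free or unoriented cut&$\nC_A\,(\lambda a.\tr{\pi_0})\,(\lambda b.\tr{\pi_1})$\\
oriented cut, led by $\pi_0\vdash a:A,\Gamma$&$\nD_A\,(\lambda a.\tr{\pi_0})\,(\lambda b.\tr{\pi_1})$\\\hline
\end{tabular}
\caption{The term of a proof with immediate sub-proofs $\pi_0,\pi_1$. Labels
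are as in Figure~\ref{fig:LK}.}\label{fig:terms}
\end{figure}

\subsection{Language}
In an acyclic scheme $\G$, unfolding all non-terminals in $\nS$ and
$\beta$-normalising gives a finite tree over the four formers. Resolving each
choice in it gives the \emph{generated trees}, that is, those derived from
$\nS$ by outermost rewriting. The family $\HH(\G)$ consists of the sets of
tuples occurring in the individual generated trees, and
$L(\G)=\bigcup\HH(\G)$.

It is convenient to compute in models. We interpret $\iota$ by the discretely
ordered set of first-order terms, function types by monotone maps, and $o$ in
one of four ways, each with its usual order.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llllll}
&$o$&$\nil$&$\tup{\vec s}$&$X\sqcup Y$&$X\mid Y$\\\hline
$\mathbb F$&families of sets of tuples&$\{\emptyset\}$&$\{\{\vec s\}\}$&$\{x\cup y:x\in X,\,y\in Y\}$&$X\cup Y$\\
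$\mathbb S$&sets of tuples&$\emptyset$&$\{\vec s\}$&$X\cup Y$&$X\cup Y$\\
$\mathbb B_{\vec t}$&$\{0,1\}$&$0$&$1$ iff $\vec s=\vec t$&$\max(X,Y)$&$\max(X,Y)$\\
$\mathbb N$&natural numbers&$0$&$0$&$X+Y$&$X+Y+1$
\end{tabular}
\end{center}
Let $\approx$ be the congruence generated by $\beta$-conversion, the production
rules, and commutativity of $\sqcup$ and of choice. Congruent terms have equal
values in all four models. Passing to the normal form, we see that $\nS$ has
value $\HH(\G)$ in $\mathbb F$ and $L(\G)$ in $\mathbb S$, and that it has
value $1$ in $\mathbb B_{\vec t}$ exactly when $\vec t\in L(\G)$. Note also
that $\nC_A\,x\,y\approx\nC_{\bar A}\,y\,x$ and
$\nI_A\,\vec p\,\vec q\approx\nI_{\bar A}\,\vec q\,\vec p$. So the order in
which the premises of a cut are listed does not matter.

In $\mathbb B_{\vec t}$, for all terms $u,w:o$ and every variable $z:o$,
\begin{equation}\label{eq:bool}
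u[z:=w]\ \le\ u[z:=\nil]\sqcup w.
\end{equation}
Indeed, if $w$ has value $0$ the two sides agree, and otherwise the right side
is $1$.

\begin{lemma}\label{lem:normal}
Let $\pi$ be an $E$-proof that does not end in a quantified cut. Then
$\tr\pi^E$ is congruent to $\nil$ if $\pi$ is an axiom, to
$\tr{\pi_0}^E\sqcup\tr{\pi_1}^E$ if the last inference is binary, to
$\tup{\vec s\vec t}\sqcup\tr{\pi_0}^E$ if it instantiates the last block of $E$
and completes the tuple $\vec s\vec t$, and to $\tr{\pi_0}^E$ otherwise. If
$\pi$ is normal, $\tr\pi^E$ is congruent to a tree without choices whose set of
tuples is $H(\pi)$.
\end{lemma}
\begin{proof}
The last inference is an axiom, a structural rule, a quantifier-free cut, a
$\land$ or $\lor$ with quantifier-free principal formula, or an $\exists$ on a
partial instance. Apply Figure~\ref{fig:terms} and the rules for $\nC_A$ and
$\nE_i$. The second claim follows by induction.
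\end{proof}

\begin{example}
Let $E=\exists v\,(R(v)\lor\bar R(v))$ and $A=\forall u\exists v\,T(u,v)$. We
prove $E,A$ as follows. Derive $E$ with witness $\alpha_1$ and weaken by
$T(\alpha_1,f\alpha_2)$ and $T(\alpha_2,f\alpha_2)$. Apply
$\exists_{f\alpha_2}$ to both, then $\forall_{\alpha_2}$, $\forall_{\alpha_1}$
and a contraction. To prove $E,\bar A$, derive $E$ with witness $c$ and weaken
by $\bar T(c,\beta)$ and $\bar T(\beta,\gamma)$. Then apply $\forall_\gamma$,
$\exists_\beta$, $\forall_\beta$, $\exists_c$ and a contraction. Let $\pi$
result from cutting the two proofs and contracting $E$.

Evaluating $\G_\pi$ gives two sets. If the weak side leads, $\alpha_1$ and
$\alpha_2$ always receive the same value, and the set is $\{c,fc\}$. If the
strong side leads, they are served by different copies of the second proof, and
the set is $\{c,fc,ffc\}$. The grammar of~\cite{AHL16} generates only $c$ and
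$fc$.
\end{example}

%%=========================
\section{Language preservation}\label{sec:preservation}
%%=========================
The term of a proof is obtained from the term of a sub-proof by placing it in a
context and renaming variables. These operations preserve $\approx$. They also
preserve inequalities that hold in a model under all assignments. It therefore
suffices to consider a reduction $\pi\red\pi'$ of the last inference.

\subsection{Permutation, contraction and weakening}
An oriented cut acts as a substitution on every premise towards which it is
open. For $\rho\vdash b:\bar A,\Delta$ with $A$ quantified, define
\[
\kappa_\rho=\lambda\vec p.\,\tr\rho[b:=\lambda\vec q.\,\nI_A\,\vec p\,\vec q]\ :\ \tau_A.
\]

\begin{lemma}\label{lem:subst}
If an oriented cut between $\sigma\vdash a:A,\Gamma$ and
$\rho\vdash b:\bar A,\Delta$ is open towards $\sigma$, then
$\tr{\cut(\sigma,\rho)}\approx\tr\sigma[a:=\kappa_\rho]$.
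\end{lemma}
\begin{proof}
If $\sigma$ leads, unfold $\nD_A$. Otherwise $\rho$ leads and introduces $b$,
so $\tr\rho=b\,\vec V$ with $b$ not free in $\vec V$. Then
$\kappa_\rho\approx\lambda\vec p.\,\nI_A\,\vec p\,\vec V$, and unfolding
$\nD_{\bar A}$ gives
\[
\tr{\cut(\sigma,\rho)}\approx
\bigl(\lambda\vec q.\,\tr\sigma[a:=\lambda\vec p.\,\nI_{\bar A}\,\vec q\,\vec p]\bigr)\vec V
\approx\tr\sigma[a:=\lambda\vec p.\,\nI_A\,\vec p\,\vec V].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:move}
If $\pi\red\pi'$ by (O2), then $\tr\pi\approx\tr{\pi'}$.
\end{lemma}
\begin{proof}
Let $\pi=\cut(\sigma,\rho)$ move into $\sigma$, so that
$\tr\pi\approx\tr\sigma[a:=\kappa_\rho]$. The move does not alter $\rho$. Each
resulting copy of the cut is therefore open towards the premise that stems from
$\sigma$, and Lemma~\ref{lem:subst} applies to it.

If $\sigma=\weak(\sigma_0)$ with principal formula $a$, both terms are
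congruent to $\tr{\sigma_0}$. If $\sigma=\con(\sigma_0)$ contracts $a_0,a_1$ to
$a$, the two new cuts yield
$\tr{\sigma_0}[a_0:=\kappa_\rho][a_1:=\kappa_{\rho^*}]$. The contractions
$\con^*$ identify the labels of $\rho^*$ with those of $\rho$. This turns the
term into $\tr{\sigma_0}[a_0:=\kappa_\rho,\,a_1:=\kappa_\rho]$, which is
$\tr\sigma[a:=\kappa_\rho]$.

Finally, let $\sigma$ end in an inference $\rr$ for which $a$ is not principal.
The clause for $\rr$ does not mention $a$. It binds or renames only auxiliary
labels and eigenvariables of $\rr$, none of which is free in $\kappa_\rho$. So
the substitution commutes with this clause, also when $\rr$ is a cut, and the
result is congruent to $\tr{\pi'}$.
\end{proof}

\subsection{Quantifier and Boolean reduction}
\begin{lemma}\label{lem:key}
If $\pi\red\pi'$ by (O3), then $\tr\pi\approx\tr{\pi'}$.
\end{lemma}
\begin{proof}
The terms of the premises are $a\,\vec U$ and $b\,\vec V$, with $a,b$ not free
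in $\vec U,\vec V$. By Lemma~\ref{lem:subst},
$\tr\pi\approx\nI_A\,\vec U\,\vec V$, and we may take $A$ to be the existential
formula or the conjunction. In the notation of Figure~\ref{fig:red}, the
quantifier case gives
\[
\nI_{\exists\vec vB}\,\vec t\,(\lambda b_0.\tr{\pi_0})\,(\lambda\vec\alpha\,b_1.\tr{\pi_1})
\approx\nC_B\,(\lambda b_0.\tr{\pi_0})\,(\lambda b_1.\tr{\pi_1}[\vec\alpha:=\vec t]).
\]
This is $\tr{\pi'}$, since the translation commutes with first-order
substitution. The Boolean case gives
\[
\nC_B\,(\lambda b_0.\tr{\pi_0})\,
\bigl(\lambda b_2.\,\nC_{B'}\,(\lambda b_1.\tr{\pi_1})\,(\lambda b_2'.\tr{\pi_2})\bigr),
\]
which is again $\tr{\pi'}$.
\end{proof}

\subsection{Remaining reductions}
\begin{lemma}\label{lem:rest}
If $\pi\red\pi'$ by (O1), then $\tr{\pi'}\le\tr\pi$ in $\mathbb F$ and in every
$\mathbb B_{\vec t}$. For a propositional step the inequality holds in every
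$\mathbb B_{\vec t}$.
\end{lemma}
\begin{proof}
Step (O1) replaces a choice by one of its alternatives. For a quantifier-free
cut we have $\tr{\cut(\sigma,\rho)}\approx\tr\sigma\sqcup\tr\rho$. The axiom
step drops an occurrence of $\nil$, and the key step rearranges $\sqcup$. After
a move into $\sigma$ the term is congruent to $u[z:=\tr\rho]$, where $u$ arises
from $\tr\sigma$ by inserting ``${}\sqcup z$'' at most twice. As $u[z:=\nil]$
has the value of $\tr\sigma$, the claim follows from~\eqref{eq:bool}.
\end{proof}

%%=========================
\section{Realising the language}\label{sec:realising}
%%=========================
We now show that every sequence of choices in the grammar is matched by a
reduction. The idea is to orient only a lowest cut and to push it all the way
up, so that each copy of every other cut can still make its own choice.

A proof is \emph{tidy} if, for each oriented cut in it, both premises introduce
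the cut formul\ae. A \emph{stack on $\sigma$} is a proof
\[
\cut(\cdots\cut(\cut(\sigma,\rho_1),\rho_2)\cdots,\rho_m),\qquad m\ge0,
\]
in which the $i$th cut is oriented, removes a formula $a_i$ of the end-sequent
of $\sigma$, and is open towards the premise containing $\sigma$. We call the
$\rho_i$ its \emph{side proofs}. Adjacent cuts in a stack can be exchanged by a
step (O2), and the result is a stack.

\begin{lemma}\label{lem:push}
A stack on a tidy proof $\sigma$ with tidy side proofs reduces by steps (O2) to
a tidy proof $\sigma'$. If $\sigma$ introduces a formula other than the $a_i$,
then $\sigma'$ introduces that formula.
\end{lemma}
\begin{proof}
We prove the claim first for stacks in which every side proof introduces its
cut formula, and then for all stacks. Both rounds are by induction on $|\sigma|$
and have the same cases. We may assume $m>0$. Then $\sigma$ is not an axiom,
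because axioms are atomic. Let $\rr$ be its last inference.

\emph{Case 1: no $a_i$ is principal in $\rr$.} Move the cuts above $\rr$,
uppermost first, and apply the induction hypothesis to the resulting stacks on
the premises of $\rr$. The proof obtained ends in $\rr$. If $\rr$ is an
oriented cut, its premises introduced its cut formul\ae, and by the second part
of the induction hypothesis they still do. So the result is tidy.

\emph{Case 2: $\rr$ is a weakening or contraction with principal formula
$a_i$.} Bring the $i$th cut to the top of the stack and move it into $\sigma$.
The new inferences $\weak^*$ or $\con^*$ act on formul\ae\ from $\rho_i$, so
the other cuts can be moved above them. This leaves a stack on the premise of
$\rr$ whose side proofs are copies of the old ones. Apply the induction
hypothesis.

\emph{Case 3: $\sigma$ introduces $a_i$.} Bring the $i$th cut to the bottom and
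apply Case~1 to the rest of the stack. We obtain $\cut(\sigma'',\rho_i)$, where
$\sigma''$ is tidy and introduces $a_i$. If $\rho_i$ introduces its cut
formula, as it does throughout the first round, this proof is tidy. Otherwise
$\sigma''$ must be the leading premise, so the cut is now open towards
$\rho_i$. It is a stack on $\rho_i$ with side proof $\sigma''$, and the first
round applies.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $\pi$ be a tidy $E$-proof, and let $H$ belong to the value of $\tr\pi^E$ in
$\mathbb F$. Then $\pi$ reduces by oriented steps to a normal proof with
Herbrand set $H$. Moreover, if the cut formul\ae\ are prenex, $\pi$ has a
weak-first reduction to some normal proof.
\end{lemma}
\begin{proof}
Let $\mu(\pi)$ be the value of $\tr\pi^E$ in $\mathbb N$. We use lexicographic
induction on $(\mu(\pi),|\pi|)$.

Suppose $\pi$ does not end in a quantified cut. By Lemma~\ref{lem:normal} its
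immediate sub-proofs have no larger $\mu$, and $H$ is the union of one member
of the value of each, together with the tuple completed by the last inference,
if any. Reduce the sub-proofs by the induction hypothesis.

Suppose $\pi$ ends in an oriented cut. By tidiness, (O3) applies. The result is
tidy, has fewer inferences, and has the same values by Lemma~\ref{lem:key}.

Suppose $\pi$ ends in an unoriented quantified cut, and let $\pi',\pi''$ be the
results of orienting it in the two possible ways. Then
$\tr\pi^E\approx\tr{\pi'}^E\mid\tr{\pi''}^E$. Hence
$\mu(\pi'),\mu(\pi'')<\mu(\pi)$, and $H$ belongs to the value of one of them,
say $\pi'$. This proof is a stack on its leading premise. By
Lemmas~\ref{lem:push} and~\ref{lem:move} it reduces to a tidy proof with the
same values, to which the induction hypothesis applies.

For the last claim, run the same induction without reference to $H$, and in the
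third case select the existential premise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If oriented steps lead from $\pi$ to a normal proof $\pi'$, then
Lemma~\ref{lem:normal} and Lemmas~\ref{lem:move}--\ref{lem:rest}, read in
$\mathbb F$, give $\{H(\pi')\}\subseteq\HH(\G_\pi)$. The converse is
Lemma~\ref{lem:complete}, since a proof with no oriented cuts is tidy. If
propositional steps are used as well, the same preservation lemmas, read in
$\mathbb B_{\vec t}$, show that $\vec t\in H(\pi')$ implies
$\vec t\in L(\G_\pi)$. By the first part, every element of $L(\G_\pi)$ occurs
in some such $H(\pi')$.
\end{proof}

%%=========================
\section{Prenex cuts}\label{sec:prenex}
%%=========================
We turn to Theorem~\ref{thm:optimal}. In the terminology of
Section~\ref{sec:LK}, a proof of $e:E$ is $n$-alternating if $E$ has a single
block and every cut formula is prenex with at most $n$ blocks, alternately
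existential and universal. Reduction preserves this property. The \emph{level}
of a formula in such a proof is its number of blocks.

Schemes may now use one further former, $u\bind f:o$ for $u:o$ and
$f:\iota^m\to o$. It evaluates $u$ to a tuple and passes the tuple to $f$. Its
value in $\mathbb S$ is $\bigcup f\vec t$, taken over the $m$-tuples
$\vec t\in u$, and $L(\G)$ is the value of $\nS$ in $\mathbb S$. This former
takes the place of the pattern matching and explicit substitution in the
$\forall$-rule of~\cite{AHL16}. We abbreviate $\lambda\vec\alpha.\nil$ by
$\mathbf 0$ and $\lambda\vec\alpha.\tup{\vec\alpha}$ by $\mathbf 1$.

\subsection{Programs}
When the weak side always leads, much smaller types suffice. A type of
\emph{level} $1$ has the form $\iota^m\to o$, and a type of level $j+1$ has the
form $\iota^m\to\tau\to o$ with $\tau$ of level $j$. \emph{Programs} $P$ and
\emph{abstractions} $G$ are the well-typed terms given by
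\[
P::=\nil\ \big|\ P\sqcup P\ \big|\ k\,\vec t\ \big|\ k\,\vec t\,G\ \big|\ \Let kGP,
\qquad
G::=\lambda\vec\alpha.P\ \big|\ \lambda\vec\alpha\,k.P,
\]
where programs have type $o$, each variable $k$ has a type of some level, and
$\Let kGP$ stands for $(\lambda k.P)G$. The terms $k\vec t$ and $k\vec tG$ are
\emph{calls}. A program is \emph{closed} if it has no free variable other than
$e$, which has level $1$. In that case $L(P)$ is the value of
$P[e:=\mathbf 1]$ in $\mathbb S$.

The label $a$ of an existential formula of level $j$ serves as a variable of
level $j$. To the label $a$ of a universal formula of level $j$ we attach a
list $\hat a$. It consists of first-order variables $\vec\xi_a$ for the
outermost block, followed, if $j\ge2$, by a variable $a$ of level $j-1$. The
program $P_\pi$ is defined by the last inference of $\pi$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
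\begin{tabular}{ll}
$\exists_{\vec t}$, level $1$&$a\,\vec t\sqcup P_{\pi_0}$\\
$\exists_{\vec t}$, level $\ge2$&$a\,\vec t\,(\lambda\hat b.P_{\pi_0})$\\
$\forall_{\vec\alpha}$&$P_{\pi_0}[\vec\alpha:=\vec\xi_a,\ b:=a]$, omitting $b:=a$ at level $1$\\
quantified cut, $a$ existential in $\pi_0$&$\Let a{\lambda\hat b.P_{\pi_1}}{P_{\pi_0}}$\\
quantifier-free cut, or $\land$&$P_{\pi_0}\sqcup P_{\pi_1}$
\end{tabular}
\end{center}
Axioms give $\nil$, the rules $\weak$ and $\lor$ change nothing, and $\con$
identifies the variables attached to the contracted labels. For an
$n$-alternating proof of $e:E$ the program is closed, and all its variables and
abstractions have level at most $n$.

\begin{lemma}\label{lem:cover}
If weak-first and propositional steps lead from $\pi$ to a normal proof $\pi'$,
then $H(\pi')\subseteq L(P_\pi)$.
\end{lemma}
\begin{proof}
Clearly $L(P_{\pi'})=H(\pi')$. So it suffices to show that no step increases
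the value of the program of the reduced sub-proof in any $\mathbb B_{\vec s}$,
under any assignment. Step (O1) does not change the program, and propositional
steps are treated as in Lemma~\ref{lem:rest}. Consider an oriented cut with
existential premise $\pi_0$ and universal premise $\pi_1$.

Its program is $\beta$-equal to $P_{\pi_0}[a:=\lambda\hat b.P_{\pi_1}]$, where
the substituted term depends only on $\pi_1$. As in Lemma~\ref{lem:move}, this
substitution is void at a weakening of $a$, splits in two at a contraction of
$a$, and commutes with the clause of any inference in which $a$ is not
principal. So moves into $\pi_0$ preserve the value.

For any other step, $\pi_0=\exists_{\vec t}(\pi_0')$ introduces $a$. Let $a'$
be the auxiliary label. If the level is at least $2$, the program of the cut is
$\beta$-equal to
\begin{equation}\label{eq:high}
P_{\pi_1}[\vec\xi_b:=\vec t,\ b:=\lambda\hat a'.P_{\pi_0'}].
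\end{equation}
The substituted terms depend only on $\pi_0$, so by the same argument moves
into $\pi_1$ preserve the value. At level $1$ the program is $\beta$-equal to
\begin{equation}\label{eq:low}
P_{\pi_1}[\vec\xi_b:=\vec t]\sqcup P_{\pi_0'}.
\end{equation}
After a move into $\pi_1$ it is $\beta$-equal to a term $u[z:=P_{\pi_0'}]$ such
that $u[z:=\nil]$ has the value of $P_{\pi_1}[\vec\xi_b:=\vec t]$. Now
apply~\eqref{eq:bool}.

Finally, let $\pi_1=\forall_{\vec\alpha}(\pi_1')$ introduce $b$, with auxiliary
label $b'$. Then~\eqref{eq:high} is
$P_{\pi_1'}[\vec\alpha:=\vec t][b':=\lambda\hat a'.P_{\pi_0'}]$,
and~\eqref{eq:low} is $P_{\pi_1'}[\vec\alpha:=\vec t]\sqcup P_{\pi_0'}$. Either
term is congruent to the program of the cut created by the key step. In the
first case this uses alternation: the formula labelled $b'$ is existential.
\end{proof}

\subsection{The size of the language}
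Let $s(P)$ count the occurrences of $\nil$, $\sqcup$, calls and $\mathbf{let}$
in $P$. Then $s(P_\pi)\le2|\pi|$.

\begin{lemma}\label{lem:size}
If $P$ is closed and its variables and abstractions have level at most $n$,
then $|L(P)|\le2_n^{s(P)}$.
\end{lemma}
\begin{proof}
Suppose all levels are at most $j$. Then every variable of level $j$ other than
$e$ is bound by a $\mathbf{let}$, and every abstraction of level $j$ is the
definition in a $\mathbf{let}$. Remove these $\mathbf{let}$s, innermost first.
To remove $\Let k{\lambda\vec\alpha\,l.Q}{P_0}$, replace each call $k\vec tG$
in $P_0$ by $\Let lG{Q[\vec\alpha:=\vec t]}$. If $j=1$, replace $k\vec t$ by
$Q[\vec\alpha:=\vec t]$. This preserves the value, creates only
$\mathbf{let}$s of lower level, and does not copy $G$. The result therefore has
$s$ at most $s(P_0)(s(Q)+1)$.

Let $P'$ be the outcome of this round. We claim $s(P')+1\le2^{s(P)}$, by
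induction on $P$. For a $\mathbf{let}$ of level $j$ as above,
\[
s(P')+1\le(s(P_0')+1)(s(Q')+1)\le2^{s(P_0)+s(Q)}.
\]
For the other binary constructs use $2^x+2^y\le2^{x+y+1}$, and for calls with
an abstraction use $2^x+1\le2^{x+1}$. The remaining cases have
$s(P')=s(P)=1$. After the rounds $j=n,\dots,1$ we have a program built by
$\sqcup$ from $\nil$ and at most $2_n^{s(P)}$ calls $e\vec t$.
\end{proof}

\subsection{Lowering the order}
Programs have variables of order $n$. To save an order, we let a function of
level $2$ return the tuples that it would have passed to its last argument.

\emph{Expand} a program by replacing each $\Let kGP$ by $P[k:=G]$. Calls then
have the form $M\vec t$ or $M\vec tG$, where the \emph{head} $M$ is a variable
or an abstraction. The level of a call is that of its head. A call whose head
is an abstraction is a \emph{redex}.

To each variable $k$ we assign a variable $k^+$ and, if its level is at least
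$2$, a variable $k^-$ of the same type. At levels $1$ and $2$ this type is
$\iota^m\to o$, where $m$ is the number of first-order arguments of $k$. At
level $j\ge3$ it is $\iota^m\to\delta\to\delta\to o$, where $\delta$ is the
type assigned to the last argument of $k$. So the order at level $j\ge2$ is
$j-1$.

For a term $u$, let $u^\circ$ result from substituting for each free $k^+$ the
term $\mathbf 0$ if $k$ has level at most $2$, and $k^-$ otherwise. Note that
$u^\circ$ has no free plus variables. We translate expanded programs by
$\nil^+=\nil$, $(P\sqcup Q)^+=P^+\sqcup Q^+$ and
\begin{align*}
&\text{level }1:&(M\vec t)^+&=M^+\vec t,&
(\lambda\vec\alpha.Q)^+&=\lambda\vec\alpha.Q^+;\\[.5ex]
&\text{level }2:&(M\vec tG)^+&=M^+\vec t\sqcup(M^-\vec t\bind G^+),&
(\lambda\vec\alpha\,k.Q)^+&=\lambda\vec\alpha.Q^+[k^+:=\mathbf 0],\\
&&&&(\lambda\vec\alpha\,k.Q)^-&=\lambda\vec\alpha.(Q^+[k^+:=\mathbf 1])^\circ;\\[.5ex]
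&\text{level }\ge3:&(M\vec tG)^+&=M^+\vec t\,G^+G^-,&
(\lambda\vec\alpha\,k.Q)^+&=\lambda\vec\alpha\,k^+k^-.Q^+,\\
&&&&(\lambda\vec\alpha\,k.Q)^-&=(\lambda\vec\alpha\,k^+k^-.Q^+)^\circ.
\end{align*}

\begin{lemma}\label{lem:direct}
For a closed expanded program $P$, the value of $P^+[e^+:=\mathbf 1]$ in
$\mathbb S$ is $L(P)$.
\end{lemma}
\begin{proof}
Equations in this proof are between values in $\mathbb S$ under all
assignments. Call an expanded program \emph{flat} if all its heads have level
at most $2$.

\emph{(a) Flat programs are linear.} Let $Q$ be flat, and fix values for the
first-order variables and the minus variables. We claim that there is a set $X$
of pairs $(l,\vec s)$, with $l$ free in $Q$, such that
\[
Q^+=\bigcup_{(l,\vec s)\in X}l^+\vec s
\]
for all values of the plus variables. The proof is by induction on $Q$, and the
cases $\nil$ and $\sqcup$ are clear. For a head $M$, the term $M^+\vec t$ has
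the required form. This is trivial for a variable, and for an abstraction it
follows from the induction hypothesis for the body, dropping the pairs for the
bound variable. In a call $M\vec tG$, the value of $M^-\vec t$ does not depend
on the plus variables. For each of its elements $\vec s$, the induction
hypothesis applies to $G^+\vec s$. Taking unions proves the claim.

It follows that $(Q^+)^\circ=\nil$. Furthermore, let
$M=\lambda\vec\alpha\,k.Q$ have level $2$, and form $X$ with $\vec\alpha$ set
to $\vec t$. Then $M^+\vec t$ is the part of the union with $l\ne k$, while
$M^-\vec t=\{\vec s:(k,\vec s)\in X\}$. So for every $f$,
\begin{equation}\label{eq:linear}
M^+\vec t\sqcup(M^-\vec t\bind f)=Q^+[\vec\alpha:=\vec t,\ k^+:=f].
\end{equation}

\emph{(b) Substitution.} Let $G$ be an abstraction of the type of $k$ that has
level at least $3$ or a flat body. Let $\theta=[k^+:=G^+,\ k^-:=G^-]$, omitting
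$k^-$ at level $1$. We claim that $(Q[k:=G])^+=Q^+\theta$ for every expanded
$Q$.

First, $(u\theta)^\circ=u^\circ\theta$ for all $u$. It is enough to check this
on variables, and it is clear for those other than $k^+$ and $k^-$. For $k^-$
it holds because $G^-$ has no free plus variables. For $k^+$ it says
$(G^+)^\circ=G^-$ at level at least $3$, which is the definition, and
$(G^+)^\circ=\mathbf 0$ at level at most $2$, which follows from~(a). Apart
from $^\circ$, the clauses of the translation use only term formation and the
substitution of closed terms for bound variables. These also commute with
$\theta$, so the claim follows by induction on $Q$.

\emph{(c) Normalisation.} Repeatedly contract a redex of highest level $j$ that
contains no other redex of that level. This terminates, as the terms are simply
typed, and it preserves $L(P)$. We check that it preserves $P^+$.

For $j\ge4$ the argument has level at least $3$, so (b) applies. For $j\le3$,
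no variable of level at least $3$ occurs. Indeed, one of maximal level $i\ge3$
would be bound by an abstraction of level $i+1$. This abstraction is not a
head, so it is the argument of a head of level $i+2$. That head must be a
variable, contradicting maximality. Hence for $j=3$ the argument of the chosen
redex has a flat body, and (b) applies. For $j=2$ the whole program is flat,
and we use~\eqref{eq:linear} followed by~(b). For $j=1$ the contraction is a
first-order substitution, which commutes with the translation.

By the same maximality argument, the normal form contains no variable of any
level other than $e$. It is built from $\nil$, $\sqcup$ and calls $e\vec t$,
and for such a program the lemma is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}, parts 1--3]
The expansion of $P_\pi$ may be large, but its translation has a short
description. For each occurrence $G$ of an abstraction in $P_\pi$, let
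$\tilde G$ be its expansion, with the enclosing $\mathbf{let}$s substituted as
well. Every free variable of $\tilde G$ is $e$ or is bound by an abstraction
enclosing $G$. Let $\vec x_G$ list $e^+$, the first-order variables bound by
these abstractions, and the plus and minus versions of their other bound
variables.

Introduce a non-terminal $\mathsf N_G^+$, and $\mathsf N_G^-$ if $G$ has level
at least $2$, such that $\mathsf N_G^\pm\vec x_G$ denotes $\tilde G^\pm$. To
obtain its rule, write out the clauses for $\tilde G^\pm$. On reaching an
abstraction $G'$ in the body of $G$, or a head bound by a $\mathbf{let}$ to
$G'$, write $\mathsf N_{G'}^\pm\vec x_{G'}$. The substitutions in the clauses,
including $^\circ$, then act on these arguments. The rule for $\nS$ is obtained
in the same way from $P_\pi$, with $e^+:=\mathbf 1$. Each rule has polynomial
size. The scheme is acyclic, because $G'$ always lies properly inside $G$ or
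entirely to its left.

A parameter $k^+$ of level $1$ is only ever instantiated by $\mathbf 0$,
$\mathbf 1$ or another such parameter. It is only used in the form $k^+\vec t$
or passed on. Replace it by a parameter $z_k:o$, passing $\nil$ for $\mathbf 0$
and $\tup{}$ for $\mathbf 1$, and replace $k^+\vec t$ by
$z_k\bind\tup{\vec t}$. This does not change the language. Call the resulting
scheme $\G'_\pi$.

Variables bound by abstractions have level at most $n-1$. So every member of
$\vec x_G$ now has order at most $n-2$. Since $n\ge2$, each $\tilde G^\pm$ has
order at most $n-1$. Hence $\G'_\pi$ has order at most $n-1$. By
Lemma~\ref{lem:direct}, $L(\G'_\pi)=L(P_\pi)$. Part~2 follows from
Lemma~\ref{lem:size} and part~3 from Lemma~\ref{lem:cover}. Part~1 follows from
part~3, since a weak-first reduction to a normal proof exists by
Lemma~\ref{lem:complete}.
\end{proof}

\begin{remark}\label{rem:blocks}
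A proof with prenex $\Pi_n/\Sigma_n$ cuts that introduces its quantifiers one
at a time can be made $n$-alternating without adding inferences. For an
existential block, replace the partly instantiated ancestors of the formula by
the formula itself. On each thread, let the inference for the innermost
quantifier supply the whole tuple, and delete the others. For a universal
block, let the inference for the outermost quantifier introduce the whole block
with fresh eigenvariables. Instantiate the ancestors by these variables,
substitute them for the eigenvariables of the inner quantifiers, and delete the
inner inferences. Parts~1 and~2 of Theorem~\ref{thm:optimal} thus hold for all
proofs with prenex $\Pi_n/\Sigma_n$ cuts, while part~3 refers to reductions of
the converted proof.
\end{remark}

\subsection{Lower bounds}
The first lemma is the usual estimate for normalisation
(cf.~\cite{Sch82}), adapted to schemes.

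\begin{lemma}\label{lem:height}
For each $j$ there is a constant $C$ with the following property. If $\G$ is an
acyclic scheme of order at most $j$ and size $N$, then all terms occurring in
$L(\G)$ have height at most $2_j^{CN}$.
\end{lemma}
\begin{proof}
Identify $\iota$ with $o$, replace each $u\bind f$ by $f\,u\cdots u$, and read
the other formers as function symbols. Interpret the resulting terms over the
natural numbers, with constants as $0$ and function symbols as $1+\max$. The
value of $\nS$ is then the height of its normal form. Relate a first-order
term, or a set of tuples, to a number $h$ if all terms involved have height at
most $h$, and extend this to a logical relation. Every former respects it. So
the height of the normal form bounds the heights in $L(\G)$.

Put the rules in $\eta$-long form and unfold $\nS$. Measure depth by counting a
head with all its arguments as one level, and abstractions as none. By
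acyclicity the depth is at most $CN$, with $C$ depending only on $j$. Now
contract, innermost first, all redexes $(\lambda\vec x.u)\vec w$ whose heads
have the highest order. New redexes have heads among the $\vec w$, and so are
of lower order. The depth of $u[\vec x:=\vec w]$ is at most the depth of $u$
plus the largest depth in $\vec w$. By induction on terms, one such round turns
depth $h$ into depth at most $2^h$. After $j$ rounds the term is normal.
\end{proof}

Fix $n\ge2$. Take a constant $c$, a unary predicate $R$, and a binary function
symbol written by juxtaposition and associated to the left. Let
$K(x,y,z_1,\dots,z_{n-1})$ be the conjunction of the clauses
\[
R(c),\qquad R(y)\to R(cy),\qquad
R(x(xy)z_1\cdots z_i)\to R(cxyz_1\cdots z_i)\quad(0\le i<n).
\]
Let $E(\gamma)=\exists xy\vec z\,(\bar K\lor R(\gamma))$. Given $k\ge1$, let
$u_n=c(c(\cdots(cc)))$ with $k$ applications, and $u_j=u_{j+1}c$ for $j<n$. Put
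$F_k=\bar K\lor R(u_0)$.

\begin{lemma}\label{lem:short}
$E(u_0)$ has an $n$-alternating proof with $O(k)$ inferences and of size
polynomial in $k$.
\end{lemma}
\begin{proof}
Let $J_0(x)=R(x)$ and $J_{j+1}(x)=\forall y\,(J_j(y)\to J_j(xy))$. By
induction, $J_j$ is equivalent to a prenex $\Pi_j$ formula, and we use that
form. Assume that $K$ holds universally. Induction on $j$ gives
\[
J_j(x(xy)z_1\cdots z_i)\to J_j(cxyz_1\cdots z_i)\qquad(i+j<n).
\]
For $j<n$, the assumptions $J_{j+1}(x)$ and $J_j(y)$ yield $J_j(x(xy))$ and
hence $J_j(cxy)$. So $J_{j+1}(x)\to J_{j+1}(cx)$. Together with the second
clause, this shows $J_j(x)\to J_j(cx)$ for all $j\le n$. The universal closure
of this implication is $J_{j+1}(c)$, and $J_0(c)$ is the first clause. The
following sequents are therefore valid:
\begin{gather*}
E(\gamma),\,J_j(c)\quad(j\le n);\qquad
E(\gamma),\,\bar J_n(\alpha),\,J_n(c\alpha);\\
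\bar J_{j+1}(\alpha),\,\bar J_j(c),\,J_j(\alpha c)\quad(j<n);\qquad
E(\gamma),\,\bar R(\gamma).
\end{gather*}
Fix cut-free proofs of them; these do not depend on $k$. Cutting substitution
instances together and contracting gives $E(u_0),J_n(u_n)$ in $O(k)$
inferences. A constant number of further inferences gives $E(u_0),J_j(u_j)$ for
$j=n-1,\dots,0$, and finally $E(u_0)$.
\end{proof}

\begin{lemma}\label{lem:large}
If $\bigvee_{\vec t\in H}F_k(\vec t)$ is valid, then $|H|\ge2_n^k$, and some
term in $H$ has height at least $2_{n-1}^k$.
\end{lemma}
\begin{proof}
Each atom $R(w)$ is the conclusion of at most one instance of a clause, since
the number of arguments of the leftmost symbol of $w$ determines the clause.
Let $w_0=u_0$. As long as possible, let $R(w_{l+1})$ be the premise of the
instance with conclusion $R(w_l)$. This sequence ends in $c$. Otherwise, making
$R$ false exactly on the $w_l$ in the term structure would refute $E(u_0)$. In
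particular, the $w_l$ are distinct.

Each implication $R(w_{l+1})\to R(w_l)$ is a conjunct of $K(\vec t)$ for some
$\vec t\in H$. Otherwise, making $R$ false exactly on $w_0,\dots,w_l$ would
falsify every $F_k(\vec t)$ with $\vec t\in H$.

Define $\|c\|=0$ and $\|st\|=2^{\|s\|}+\|t\|$. Then $\|ct\|=\|t\|+1$,
$\|cst\|=\|s(st)\|$ and $\|u_j\|=2_{n-j}^k$. A step from $w_l$ to $w_{l+1}$ by
the clause $R(y)\to R(cy)$ lowers $\|\cdot\|$ by one, and all other steps
preserve it. So $2_n^k$ distinct instances of this clause are used. Each tuple
supplies only one, whence $|H|\ge2_n^k$.

Up to the first use of this clause, write $w_l=s_lt_l$. Thus $s_0=u_1$. A step
by the third clause with $i=0$ lowers $\|s_l\|$ by one and increases the height
of $t_l$. A step with $i>0$ preserves both $\|s_l\|$ and $t_l$. At the first
use of $R(y)\to R(cy)$ we have $s_l=c$, so $t_l$ has height at least
$\|u_1\|=2_{n-1}^k$. This term instantiates $y$ in a tuple of $H$.
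\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}, lower bounds]
Take the proofs of Lemma~\ref{lem:short}. The bound on $|H|$ is
Lemma~\ref{lem:large}. Suppose $H$ is the language of an acyclic scheme of
order at most $n-2$ and size $N$. Lemmas~\ref{lem:height} and~\ref{lem:large}
give $2_{n-2}^{CN}\ge2_{n-1}^k$, and so $CN\ge2^k$.
\end{proof}

%%=========================
\section{Conclusion}
%%=========================
For oriented reduction, the Herbrand sets of a proof with arbitrary cuts are
exactly those generated by one acyclic scheme. The choices in the scheme are
the choices of a leading premise, so they account for all the non-confluence
that is visible in Herbrand sets. For $n$-alternating proofs, $n\ge2$,
weak-first reduction is covered at order $n-1$ by a language of $n$-fold
exponential size. The height of this tower is optimal, and so is the order
among schemes of polynomial size.

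We do not know whether the order $2d+2$ in Theorem~\ref{thm:exact} is needed,
or whether changing the leading side from one level of a formula to the next
can produce substantially larger Herbrand sets. Our proofs also rely on atomic
axioms. An axiom on a quantified formula links two labels without introducing
either, and would need a further clause in the translation.

\begin{thebibliography}{99}\small
\bibitem{AEL} B.~Afshari, S.~Enqvist and G.~E.~Leigh. Herbrand schemes for
first-order logic. ILLC Prepublication Series PP-2023-07, 2023.
\bibitem{AHLconf} B.~Afshari, S.~Hetzl and G.~E.~Leigh. Herbrand confluence for
first-order proofs with $\Pi_2$-cuts. In \emph{Concepts of Proof in
Mathematics, Philosophy, and Computer Science}, De Gruyter, 2016.
\bibitem{AHL16} B.~Afshari, S.~Hetzl and G.~E.~Leigh. On the Herbrand content
of LK. In \emph{Classical Logic and Computation}, 2016. arXiv:1606.06384.
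\bibitem{AHL20} B.~Afshari, S.~Hetzl and G.~E.~Leigh. Herbrand's theorem as
higher order recursion. \emph{Ann.\ Pure Appl.\ Logic} 171:102792, 2020.
\bibitem{AKK22} K.~Asada, H.~Katsura and N.~Kobayashi. On higher-order
reachability games vs may reachability. In \emph{Reachability Problems}, 2022.
\bibitem{AK20} K.~Asada and N.~Kobayashi. Size-preserving translations from
order-$(n+1)$ word grammars to order-$n$ tree grammars. In \emph{FSCD}, 2020.
\bibitem{AHW} F.~Aschieri, S.~Hetzl and D.~Weller. Expansion trees with cut.
arXiv:1802.08076, 2018.
\bibitem{BH11} M.~Baaz and S.~Hetzl. On the non-confluence of cut-elimination.
\emph{J.\ Symb.\ Logic} 76(1):313--340, 2011.
\bibitem{Bus12} S.~R.~Buss. Sharpened lower bounds for cut elimination.
\emph{J.\ Symb.\ Logic} 77(2), 2012.
\bibitem{Bus15} S.~R.~Buss. Cut elimination in situ. In \emph{Gentzen's
Centenary}, Springer, 2015.
\bibitem{CH00} P.-L.~Curien and H.~Herbelin. The duality of computation. In
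\emph{ICFP}, 2000.
\bibitem{DJS97} V.~Danos, J.-B.~Joinet and H.~Schellinx. A new deconstructive
logic: linear logic. \emph{J.\ Symb.\ Logic} 62(3), 1997.
\bibitem{Enq26} S.~Enqvist-Pyk. From Herbrand schemes to functional
interpretation. arXiv:2603.14933, 2026.
\bibitem{GK05} P.~Gerhardy and U.~Kohlenbach. Extracting Herbrand disjunctions
by functional interpretation. \emph{Arch.\ Math.\ Logic} 44, 2005.
\bibitem{Hei10} W.~Heijltjes. Classical proof forestry. \emph{Ann.\ Pure Appl.\
Logic} 161(11), 2010.
\bibitem{Het12} S.~Hetzl. Applying tree languages in proof theory. In
\emph{LATA}, 2012.
\bibitem{HS13} S.~Hetzl and L.~Stra{\ss}burger. Herbrand-confluence.
\emph{Log.\ Methods Comput.\ Sci.} 9(4:24), 2013.
\bibitem{McK13} R.~McKinley. Proof nets for Herbrand's theorem. \emph{ACM
Trans.\ Comput.\ Logic} 14(1), 2013.
\bibitem{Sch82} H.~Schwichtenberg. Complexity of normalization in the pure
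typed lambda-calculus. In \emph{The L.~E.~J.~Brouwer Centenary Symposium},
North-Holland, 1982.
\bibitem{Sta79} R.~Statman. Lower bounds on Herbrand's theorem. \emph{Proc.\
Amer.\ Math.\ Soc.} 75(1), 1979.
\bibitem{UB01} C.~Urban and G.~M.~Bierman. Strong normalisation of
cut-elimination in classical logic. \emph{Fund.\ Inform.} 45, 2001.
\bibitem{Zha91} W.~Zhang. Cut elimination and automatic proof procedures.
\emph{Theoret.\ Comput.\ Sci.} 91, 1991.
\end{thebibliography}
\end{document}
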